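\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm, amsmath, amsfonts}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Leading constants in approximations with deep ReLU networks of fixed width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the uniform approximation of 1-Lipschitz functions on a segment by ReLU networks of fixed width $M\ge5$ and growing depth $N$. We show that discontinuous weight selection achieves the error $(2+o(1))/((M^2-1)N^2\log_2M)$, and that at width 5 this is within a factor 1.8 of the best possible. For weights taken from an optimally chosen set of $2^b$ numbers, $1\ll b\ll N$, we find the exact asymptotics of the error.

\medskip
\noindent
{\bf Keywords: } Narrow networks; ReLU activation; Bit extraction; Metric entropy
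\end{abstract}

\section{Introduction}
A parametrized family can approximate much better if its parameters are allowed to depend discontinuously on the target. For deep ReLU networks the order of this gain is well understood. The subject of this paper is its actual size for a given small width.

Let $B$ be the set of functions $f:[0,1]\to[-1,1]$ with Lipschitz constant at most 1. We use the \emph{standard} architecture of \cite{Y17}. It has a scalar input, $N$ fully connected hidden layers of $M$ units with the activation $\sigma(x)=\max(0,x)$, and an affine output unit. Counting biases as weights, it has
$$\nu_{M,N}=M^2(N-1)+M(N+2)+1$$
weights. Write $F_W$ for the function computed with the weight vector $W$, and put
$$d_{\rm all}(M,N)=\sup_{f\in B}\inf_W\|f-F_W\|_\infty.$$
Let $d_{\rm cont}(M,N)$ be the best worst-case error attainable when $W$ must be a continuous function of $f$. The argument of DeVore \emph{et al.} \cite{DHM} gives
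\begin{equation}\label{eq:cont}
d_{\rm cont}(M,N)\ge \frac1{2\nu},\qquad \nu=\nu_{M,N}.
\end{equation}
Indeed, $B$ contains the uniform ball of radius $\frac1{2\nu}$ in the $(\nu+1)$-dimensional space of linear splines with nodes $i/\nu$. By Borsuk's theorem, a continuous selection assigns the same weights to two antipodal points of its boundary.

Yarotsky \cite{Y17} proved that $d_{\rm all}(5,N)=O(1/(N\ln N))$, so that continuity is a real restriction. In \cite{Y18} he obtained the optimal order $N^{-2}$ at width 12, using the bit extraction of Bartlett \emph{et al.} \cite{BMM}. Liu and Chen \cite{LC} reduced the width for multivariate functions and for $L^p$ norms; for the uniform norm on a segment their width is also 12. The known dependence on both parameters is as follows.

\begin{theor}[\cite{SYZ,BHLM}]\label{th:known}
There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large $M$ and $N$,
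$$\frac{c_1}{M^2N^2\min(M,\ln(MN))}\le d_{\rm all}(M,N)\le\frac{c_2}{M^2N^2\ln M}.$$
\end{theor}
The upper bound is due to Shen \emph{et al.} \cite{SYZ}; Ou and B\"olcskei \cite{OB} and Nagler \cite{Na} attain it with bounded weights. The lower bound follows from the VC dimension estimates in \cite{BHLM}. These are estimates of order, and they do not locate $N^2d_{\rm all}(M,N)$ for a particular width such as $M=5$.

We return to the setting of \cite{Y17}: throughout the paper $M$ is fixed and $N\to\infty$. Our main result is the following.

\begin{theor}\label{th:upper}
For every $M\ge5$,
$$d_{\rm all}(M,N)\le\frac{2+o(1)}{(M^2-1)\,N^2\log_2M}.$$
\end{theor}

The constant has a direct meaning. A function from $B$ is described with accuracy $\epsilon$ by about $1/\epsilon$ bits \cite{KT}. In our network almost every layer stores $M^2-1$ real numbers, and almost every subsequent layer can extract one base-$M$ digit from such a number. Since each ReLU unit can be rescaled, a layer has at most $M^2$ effective parameters, so we use all of them but one. The constructions cited above give the tasks of storing and decoding to different parts of the network. Here the same units do both, because the data are kept in small perturbations of the weights of the decoder.

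The next theorem limits the room for further improvement. It makes no assumption on the weights.

\begin{theor}\label{th:lower}
For every $M\ge5$,
$$d_{\rm all}(M,N)\ge\frac{2-o(1)}{M^2N^2\log_2R_M},\qquad R_M=\sum_{i\le M/2}\binom Mi.$$
\end{theor}

Since $R_5=16$ and $\nu_{5,N}=30N-14$, these two theorems and \eqref{eq:cont} give:

\begin{corol}
$$\frac{1-o(1)}{50\,N^2}\le d_{\rm all}(5,N)\le\frac{1+o(1)}{(12\log_25)\,N^2},\qquad 12\log_25=27.86\ldots$$
The two bounds differ by a factor less than $1.8$. For all sufficiently large $N$,
$$\frac{d_{\rm all}(5,N)}{d_{\rm cont}(5,N)}\le\frac{2.16}{N}.$$
\end{corol}

We do not determine the limit of $N^2d_{\rm all}(M,N)$, or prove that it exists. For large $M$ our bounds differ by a factor of about $M/\log_2M$, as do those of Theorem \ref{th:known} up to a constant. The gap disappears when each weight has a limited number of possible values. For a positive integer $b$, let
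$$d_b(M,N)=\inf_{\substack{\mathcal A\subset\mathbb R\\|\mathcal A|\le2^b}}\ \sup_{f\in B}\ \min_{W\in\mathcal A^{\nu_{M,N}}}\|f-F_W\|_\infty.$$

\begin{theor}\label{th:bits}
Let $M\ge5$, $b=b(N)\to\infty$ and $b=o(N)$. Then
$$d_b(M,N)=\frac{1+o(1)}{M(M+1)\,Nb}.$$
\end{theor}

For $M=5$ and $b\sim\kappa\log_2N$ the error is $(1+o(1))/(30\kappa N\log_2N)$. This is the rate of \cite{Y17}, with the exact constant for polynomially many weight values. Ou \emph{et al.} \cite{OSB} showed that quantized networks can use their memory optimally up to a constant factor. Theorem \ref{th:bits} makes this factor 1 for a suitable set $\mathcal A$, in the spirit of Lupanov's theorem on Boolean circuits \cite{Lu}. In Theorems \ref{th:upper} and \ref{th:bits} we do not bound the magnitude of the weights.

The three remaining sections contain the proofs. From \cite{Y17} we borrow the splitting of the approximation into a coarse interpolant and cached functions, and from \cite{BMM,Y18} the encoding of many digits in one number. Other borrowed tools are credited where they appear.

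\section{Proof of Theorem \ref{th:upper}}\label{sec:upper}

The proof has six steps. Step 1 describes narrow networks as programs. Step 2 reduces the approximation to the retrieval of indices of cached functions. Step 3 introduces a layer that both decodes and stores, and Step 4 shows that it stores $M^2-1$ independent numbers. Step 5 assembles the network, and Step 6 estimates its error and depth.

Fix an integer $q\ge2$, which will tend to infinity at the very end. For large $N$ put
$$k=M-1,\qquad w=\lfloor\sqrt{\ln N}\rfloor,\qquad K=\Big\lfloor\frac{N}{(q+3)w}\Big\rfloor,\qquad n=Kw,\qquad S=K(w-1),$$
\begin{equation}\label{eq:param}
g=\lfloor w\log_2M\rfloor,\qquad P=(M^2-1)\binom q2KS,\qquad \epsilon=\frac1{Pg}.
\end{equation}
We will show that $d_{\rm all}(M,N)\le\epsilon$. In counts of layers and breakpoints, implied constants depend only on $M$ and $q$. The letter $C$ denotes a sufficiently large weight, which may depend on everything except the input $x$. Piecewise linear functions are always continuous.

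\paragraph{Step 1: Networks as programs.}
A program acts on a vector $\mathbf v=(y,s,t,z)$ of four real registers, initially affine functions of $x$. An \emph{instruction} is an assignment
$$\mathbf v\leftarrow A(\mathbf v)+\mathbf c\,\sigma(a(\mathbf v)),$$
where $A:\mathbb R^4\to\mathbb R^4$ and $a:\mathbb R^4\to\mathbb R$ are affine and $\mathbf c\in\mathbb R^4$. We build the network layer by layer, so that the registers are always affine functions of the outputs of the last layer. An instruction then costs one layer of width 5: four units compute $\sigma(v_i+C)=v_i+C$, and the fifth computes $\sigma(a(\mathbf v))$. Surplus layers are filled with the identity instruction.

We will use the following operations.
\begin{enumerate}
\item A piecewise linear function of one register, with $r$ breakpoints, can be added to another register, or placed in it, by $r+1$ instructions. Clipping a register to an interval takes two instructions.
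\item For an integer $L\ge1$ let $\Delta_L(y)=\dist(y,2L\mathbb Z)$. If $y\in[0,P]$, then $t\leftarrow\Delta_L(y)$ takes $O(\ln P)$ instructions. Namely, with $j=\lceil\log_2P\rceil$, start from $t=y/(2^jL)$, apply $t\leftarrow1-|2t-1|$ exactly $j$ times as in \cite{Te}, and multiply by $L$.
\item Define the \emph{gate} $\Gamma(u,v)=\sigma(u+v)-\sigma(u)$. It always lies between $0$ and $v$, and
$$\Gamma(u,v)=v\ \text{ if } u\ge|v|,\qquad \Gamma(u,v)=0\ \text{ if }u\le-|v|.$$
If $v$ is an affine function of the registers, then $s\leftarrow s+\Gamma(t,v)$ takes two instructions: add $\sigma(t+v)$, then subtract $\sigma(t)$.
\item If $G$ is piecewise linear with $r$ breakpoints and $\omega\in\mathbb R$, then $z\leftarrow z+\Gamma(C(s-\omega),G(t))$ takes $O(r+1)$ instructions. Subtract $\sigma(C(s-\omega))$ from $z$, add $G(t)/C$ to $s$, add $\sigma(C(s-\omega))$ to $z$, and subtract $G(t)/C$ from $s$.
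\end{enumerate}

For binary decoding we use the map $U(s)=2|s|-1$. Let $\Omega_r$ be the set of odd multiples of $2^{-r}$ in $[-1,1]$. For $r\ge2$, the map $U$ takes both the positive and the negative half of $\Omega_r$ bijectively onto $\Omega_{r-1}$. Hence every sequence of $r$ signs is the sign sequence of $s,U(s),\ldots,U^{r-1}(s)$ for exactly one $s\in\Omega_r$. We call this $s$ the \emph{binary code} of the sequence.

\begin{lemma}\label{lem:coarse}
Let $\kappa\in\mathbb R$ and $\kappa_0,\ldots,\kappa_{P-1}\in\{0,\kappa\}$. For $y\in[0,P]$, the function $\sum_m\kappa_m\sigma(y-m)$ can be added to $z$ by $O(\sqrt P)$ instructions that preserve $y$.
\end{lemma}
\begin{proof}
Let $L=\lceil\sqrt P\rceil+3$, and set $\kappa_m=0$ for $m\ge P$. For $2\le j\le L-2$ let $F_j$ be the piecewise linear function that vanishes outside $(1,L-1)$ and has in this interval the single breakpoint $j$, with slope jump $\kappa$.

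The integers $m$ interior to an interval $[iL+1,(i+1)L-1]$ correspond bijectively to these indices by $j=\Delta_L(m)$. Form a sequence of signs, ordered by $j$, with a plus exactly when $\kappa_m\ne0$. Place in $s$ a piecewise linear function of $y$, with $O(L)$ breakpoints, that equals the corresponding binary code on each such interval. Set $t\leftarrow\Delta_L(y)$, and for $j=2,\ldots,L-2$ perform
$$z\leftarrow z+\Gamma(Cs,F_j(t)),\qquad s\leftarrow U(s).$$
On each of the intervals this adds the sum of those $F_j(t)$ that have a plus sign. Between the intervals it adds zero, whatever $s$ is, because all $F_j(t)$ vanish there. The added function of $y$ therefore has integer breakpoints, and its slope jump is $\kappa_m$ at every $m\not\equiv0,\pm1\pmod L$. It differs from the required function by a function with $O(L)$ breakpoints, which we add directly.
\end{proof}

\paragraph{Step 2: Zigzags and cached functions.}
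An \emph{$\epsilon$-zigzag} is a continuous function with slope $+1$ or $-1$ on each interval $[(i-1)\epsilon,i\epsilon]\subset[0,1]$. As observed by Kolmogorov and Tikhomirov \cite{KT}, each $f\in B$ has an $\epsilon$-zigzag $Z$ with
\begin{equation}\label{eq:zigzag}
\|f-Z\|_\infty\le\epsilon.
\end{equation}
To see this, choose $Z(0)\in\epsilon\mathbb Z\cap[-1,1]$ within $\epsilon$ of $f(0)$. If $|Z-f|\le\epsilon$ at a node, one of the two slopes preserves this inequality at the next node. Between the nodes $Z-f$ is monotone.

Put $X=Px$, and call the intervals $m\le X\le m+1$, $0\le m<P$, \emph{cells}. Each cell contains $g$ pieces of the zigzag. Write $Z=Z_1+Z_2$, where $Z_1$ interpolates $Z$ linearly at the ends of the cells. Then
\begin{equation}\label{eq:Z1}
Z_1(x)=Z(0)+\epsilon\sum_{m=0}^{P-1}\kappa_m\sigma(X-m),\qquad \kappa_m\in\mathbb Z,\quad|\kappa_m|\le2g.
\end{equation}
Expand the positive and negative parts of $\kappa_m$ in binary and apply Lemma \ref{lem:coarse} to each digit. This adds $Z_1(y/P)$ to $z$ by $O(\sqrt P\ln g)$ instructions.

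To describe $Z_2$, put
\begin{equation}\label{eq:psi}
\psi_i(t)=2\epsilon\big(\min(1,\sigma(gt-i+1))-t\big),\qquad t\in[0,1],\quad i=1,\ldots,g.
\end{equation}
These functions vanish at $0$ and $1$, and their sum is zero. On a given cell regard $Z$ as a function of $t=\Delta_1(X)$. Then $Z_2$ is the sum of $\psi_i(t)$ over those $i$ for which $Z$ increases on $[\frac{i-1}g,\frac ig]$. Let $G_1,\ldots,G_{2^g}$ be the sums of the $\psi_i$ over all subsets of indices; these are our cached functions. Each cell has an \emph{index} $\alpha\in\{1,\ldots,2^g\}$ such that
$$Z_2(x)=G_\alpha(\Delta_1(X))$$
on this cell. The main task is to retrieve this index without losing the value of $x$.

\paragraph{Step 3: A layer that decodes and stores.}
We use $k$ units to compute a sawtooth map with $k+1=M$ branches, and the remaining unit to carry the input. The device of gaining a branch by reversing one unit is taken from work on counting linear regions \cite{Ch,STR}.

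Put $\lambda=k+\frac12$ and $\tau_j=(j-\frac12)/\lambda$ for $j=1,\ldots,k$. These points divide $[0,1]$ into intervals $I_0,\ldots,I_k$. Let $T$ be the piecewise linear function with $T(0)=0$ and with slope $\lambda_j$ on $I_j$, where
$$\lambda_0=2\lambda,\qquad\lambda_j=(-1)^j\lambda\quad(j\ge1).$$
It maps each $I_j$ onto $[0,1]$. Let $\delta_3=-1$ and $\delta_j=1$ for $j\ne3$. With a suitable constant $c_0$,
$$T(s)=c_0+\sum_{j=1}^kc_jh_j(s),\qquad h_j(s)=\sigma(\delta_j(s-\tau_j)),\qquad c_j=\lambda_j-\lambda_{j-1}.$$
Indeed, the slope jumps of the two sides agree, and the right side has slope $-c_3=2\lambda$ on $I_0$. We extend $T$ to $\mathbb R$ by this formula. It has a fixed point $p$ in the interior of $I_2$, and
\begin{equation}\label{eq:hold}
T^w\big(p+\lambda^{-w}(s-p)\big)=s,\qquad s\in[0,1].
\end{equation}

Let $H$ be the span of $1,h_1,\ldots,h_k$. These $k+1$ functions are linearly independent on $[\tau_1,1]$. Hence every continuous function on $[\tau_1,1]$ that is affine on $I_1,\ldots,I_k$ extends to a unique element of $H$.

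Put $J=\{1,3,4,\ldots,k\}$. A \emph{perturbation} consists of functions $\pi_0,\ldots,\pi_k$ of the form
\begin{equation}\label{eq:pi}
\pi_2=0,\qquad\pi_j(s,\eta)=\phi_j(s)+\gamma_j\eta\quad(j\in J),\qquad\pi_0(s,\eta)=\beta+\gamma_0\eta-\pi_3(s,\eta),
\end{equation}
with arbitrary $\phi_j\in H$ and $\beta,\gamma_j\in\mathbb R$, together with a piecewise linear function $\chi$ that has breakpoints among the $\tau_j$ and vanishes on $I_2$. We can write $\chi(s)=\mu s+\chi_0(s)$ with $\chi_0\in H$. An element of $H$ is an affine function of the vector $\mathbf h(s)=(h_1(s),\ldots,h_k(s))$. Square brackets will indicate that another vector is substituted for $\mathbf h(s)$.

Let $\rho>0$ be small. An \emph{iteration} replaces $(s,y)$ by $(s^+,y^+)$ according to
\begin{align*}
u_j&=\sigma\Big(\delta_j(s-\tau_j)+\frac{\rho^2\delta_j}{c_j}(\pi_j-\pi_{j-1})[\mathbf u^-,\rho y]\Big),\qquad j=1,\ldots,k,\\
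y^+&=y+\rho\mu s+\rho\chi_0[\mathbf u],\\
s^+&=c_0+\sum_{j=1}^kc_ju_j+\rho^2(\beta+\gamma_0\rho y^+),
\end{align*}
and sets $t=z=0$. Here $\mathbf u=(u_1,\ldots,u_k)$, and $\mathbf u^-$ is the corresponding vector of the preceding layer. A nonzero perturbation is allowed only if that layer is also an iteration. An iteration is \emph{one} layer of width $M$: $k$ units compute $\mathbf u$, one unit computes $y+\rho\mu s+C$, and $s^+,y^+$ are affine functions of these outputs.

Let $\rho\to0$ with the perturbations fixed, and suppose that $s$ and $\rho y$ stay bounded. Induction over consecutive iterations gives $\mathbf u=\mathbf h(s)+O(\rho^2)$, and so
\begin{equation}\label{eq:rough}
s^+=T(s)+O(\rho^2),\qquad y^+=y+\rho\chi(s)+O(\rho^3).
\end{equation}
If in addition $s$ stays in a compact subset of the interior of $I_j$, then
\begin{equation}\label{eq:fine}
s^+=T(s)+\rho^2\pi_j(s^-,\rho y)+O(\rho^4),
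\end{equation}
where $s^-$ is the state that entered the preceding iteration. To check this, note that the same units are active as without the perturbation. On $I_0$ only unit 3 is active, and the coefficient of $\rho^2$ is $\beta+\gamma_0\eta-(\pi_3-\pi_2)=\pi_0$, with $\eta=\rho y$. Passing from $I_{j-1}$ to $I_j$ switches unit $j$ on if $\delta_j=1$ and off if $\delta_j=-1$. In both cases the coefficient increases by $\pi_j-\pi_{j-1}$.

\paragraph{Step 4: Reading the stored numbers.}
By \eqref{eq:rough} and \eqref{eq:fine}, a perturbation has no leading-order effect on a state in $I_2$. We can therefore probe a chosen layer by an orbit that leaves $I_2$ only near this layer.

The network will contain $qn$ iterations, numbered from 1. They are divided into $q$ consecutive \emph{stages} of $n$ iterations, and each stage into $K$ \emph{blocks} of $w$ iterations. An iteration that is not the first in its block and belongs to one of the stages $1,\ldots,q-1$ is a \emph{slot}. Each of these stages has $S$ slots. The slot $\ell$ carries a perturbation $(\pi^\ell_0,\ldots,\pi^\ell_k,\chi^\ell)$. All other iterations have zero perturbation.

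A \emph{query} is a pair consisting of a slot and one of the following \emph{types}:
$$\mathrm A_{ij}\ \ (1\le i\le k,\ j\in J),\qquad \mathrm A_{20},\qquad\mathrm B_j\ \ (j\in J),\qquad\mathrm C_j,\ \mathrm D_j\ \ (j\in J\cup\{0\}).$$
For the types B, C, D we set $i=2$. The number of types is
$$k(k-1)+1+(k-1)+2k=M^2-1.$$

Consider a query with a slot $\ell$ in stage $a$. Its \emph{reference orbit} is the $T$-orbit $\bar s_1,\ldots,\bar s_{an+1}$ determined by
$$\bar s_{\ell-1}\in I_i,\qquad\bar s_\ell\in I_j,\qquad\bar s_l\in I_2\ \text{ for all other }l\le an,$$
and by the terminal value $\bar s_{an+1}$, which is $p/2$ for the types B and $p$ otherwise. The orbit is obtained by applying inverse branches of $T$ to the terminal value, so its points are interior to their intervals. The derivative of $T^{an}$ along it is $\Lambda=\lambda^{an-2}\lambda_i\lambda_j$, and
\begin{equation}\label{eq:start}
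\bar s_1=p+\lambda^{2-\ell}(p_{ij}-p)+\frac{\bar s_{an+1}-p}{\Lambda},\qquad p_{ij}=(T|_{I_i})^{-1}(T|_{I_j})^{-1}(p).
\end{equation}
Put $\eta=1$ for the types D and $\eta=0$ otherwise. Put $\zeta=1$ for the types C and $\zeta=0$ otherwise. The \emph{response} to the query is the number
\begin{equation}\label{eq:response}
\theta=\lambda^{an-\ell}\Big(\pi^\ell_j(\bar s_{\ell-1},\eta)+\lambda_j\pi_i^{\ell-1}(\bar s_{\ell-2},\eta)\Big)-\zeta\Lambda\chi^\ell(\bar s_\ell).
\end{equation}
The term with $\pi_i^{\ell-1}$ is omitted if $\ell-1$ is not a slot.

\begin{lemma}\label{lem:store}
The perturbations can be chosen so that the responses to all queries take arbitrary prescribed values.
\end{lemma}
\begin{proof}
We satisfy the equations \eqref{eq:response} in four rounds, treating all slots in each round. Note that the term with $\pi_i^{\ell-1}$ vanishes when $i=2$.
\begin{enumerate}
\item For $j\in J$, the types $\mathrm A_{2j}$ and $\mathrm B_j$ prescribe $\phi_j^\ell$ at two distinct points of $I_2$. This determines $\phi_j^\ell$ on $I_2$. The type $\mathrm D_j$ then determines $\gamma_j^\ell$.
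\item For a type $\mathrm A_{ij}$ with $i,j\in J$, the term with $\pi_i^{\ell-1}$ is now known, because $\bar s_{\ell-2}\in I_2$. The equation thus prescribes $\phi_j^\ell$ at one interior point of $I_i$. Moving outwards from $I_2$, we obtain a unique continuous function, affine on each of $I_1,\ldots,I_k$, with these values. It defines $\phi_j^\ell\in H$.
\item By \eqref{eq:pi}, the types $\mathrm A_{20}$ and $\mathrm D_0$ determine $\beta^\ell$ and $\gamma_0^\ell$.
\item The types $\mathrm C_j$ prescribe $\chi^\ell$ at one interior point of each $I_j$, $j\ne2$. Together with $\chi^\ell=0$ on $I_2$, this determines $\chi^\ell$.\qedhere
\end{enumerate}
\end{proof}

\paragraph{Step 5: Assembling the network.}
Each input will make one query, apply $T$ to the response for a certain number of blocks, and then keep the result unchanged by means of \eqref{eq:hold}.

Number the blocks $1,\ldots,qK$. An \emph{address} is a query, with a slot in some stage $a$, together with a \emph{stopping time} $r_*\in\{aK,\ldots,qK-1\}$. By \eqref{eq:param} there are exactly $P$ addresses. We assign them to the cells as follows. Divide the cells into rows of $S$ consecutive cells. Label the rows by the triples $(\text{type},a,r_*)$ in lexicographic order, with the types D last. Within a row, the cell on which $m-1\le\Delta_S(X)\le m$ receives the $m$-th slot of stage $a$.

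Let $0=\omega_1<\dots<\omega_{M^w+1}=1$ be the ends of the intervals of linearity of $T^w$, and recall that $2^g\le M^w$. Each of these intervals is mapped by $T^w$ onto $[0,1]$. Pulling $p$ back through suitable inverse branches, we find for each query a number $\theta\in(0,1)$ such that
\begin{equation}\label{eq:code}
T^{w(r_*-aK)}(\theta)\in(\omega_\alpha,\omega_{\alpha+1})\qquad\text{for all }r_*=aK,\ldots,qK-1,
\end{equation}
where $\alpha$ is the index of the cell with this query and stopping time. By Lemma \ref{lem:store} we fix perturbations that have these numbers as responses.

Choose $\xi\in(0,\frac14)$, and call an input \emph{regular} if $\dist(X,\mathbb Z)\ge2\xi$. The parameter $\rho$ is chosen after $\xi$. The constants in $O(\rho^j)$ may depend on $N,f,\xi$, but not on $x$. Let $X_0$ be the left end of the first cell of a type D, and put
$$Y(X)=X+\rho^{-1}\min\big(1,\sigma((X-X_0)/\xi)\big).$$
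This is an increasing bijection of $\mathbb R$ with two breakpoints and a 1-Lipschitz inverse. For a regular input, $\rho Y(X)=\eta+O(\rho)$.

During the iterations the register $y$ will stay close to $Y(X)$. This permits \emph{conditional assignments}. Let $\mathcal U$ be a set of cells whose union consists of $O(1)$ intervals, and let $v$ be an affine function of $y,s,z$. Place in $t$ a piecewise linear function of $y$, with $O(1)$ breakpoints, that has the following property. If $Y^{-1}(y)$ lies in a cell at distance at least $\xi$ from its ends, then $t=C$ when this cell belongs to $\mathcal U$, and $t=-C$ otherwise. Then perform $s\leftarrow s+\Gamma(t,v-s)$. For a regular input with $|y-Y(X)|\le\xi$, these $O(1)$ instructions replace $s$ by $v$ if its cell is in $\mathcal U$, and leave $s$ unchanged otherwise. They never change $y$ or $z$.

The program starts with $y=X$ and $s=t=z=0$, and has three parts.
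\begin{enumerate}
\item[I.] Set $t\leftarrow\Delta_S(y)$. Let $\ell_m$ be the $m$-th slot of the first stage. Place in $z$ a function of $t$, with at most $2S$ breakpoints, that equals $\lambda^{-\ell_m}$ on $[m-1+\xi,m-\xi]$ for each $m$. Set $t\leftarrow y$ and $y\leftarrow Y(t)$. For each type and each stage $a<q$, perform on the corresponding cells the conditional assignment
$$s\leftarrow\bar s_1+\zeta\rho y.$$
This is legitimate: since $\ell=(a-1)n+\ell_m$, formula \eqref{eq:start} expresses $\bar s_1$ as an affine function of $z$ that depends only on the type and on $a$. Finally, clip $s$ to $[0,1]$.

\item[II.] For $r=1,\ldots,qK$, perform the $w$ iterations of block $r$. If $r<qK$, follow them by three operations.
\begin{enumerate}
\item[(a)] If $r=aK$ for an integer $a$, then for each type perform on the cells of this type and of stage $a$ the conditional assignment
$$s\leftarrow\rho^{-2}(s-\bar s_{an+1}-\zeta\Lambda\rho y).$$
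Its coefficients depend only on the type and on $a$.
\item[(b)] On the cells with $r_*\le r$ perform $s\leftarrow p+\lambda^{-w}(s-p)$. These cells form at most one interval for each type and stage.
\item[(c)] Clip $s$ to $[0,1]$.
\end{enumerate}

\item[III.] Set $t\leftarrow y$ and $y\leftarrow Y^{-1}(t)$, and clip $y$ to $[0,P]$. Set $t\leftarrow\Delta_1(y)$ and, with $G_0=0$,
\begin{equation}\label{eq:decode}
z\leftarrow\sum_{m=1}^{2^g}\Gamma\big(C(s-\omega_m),\,G_m(t)-G_{m-1}(t)\big).
\end{equation}
Add $Z_1(y/P)$ to $z$ as in Step 2, and output $z$.
\end{enumerate}

\paragraph{Step 6: Error and depth.}
For every input, each block starts with $s\in[0,1]$. By \eqref{eq:rough} and induction, $s$ and $\rho y$ are bounded during all iterations, and $y=Y(X)+O(\rho)$ throughout part II. Hence, for small $\rho$, the conditional assignments work as intended on regular inputs. Moreover, in part III we recover $y=X+O(\rho)$ for all inputs.

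Take a regular input whose query has the slot $\ell$ in stage $a$. Let $(s_l,y_l)$ be the state entering iteration $l\le an$, and $(s_{an+1},y_{an+1})$ the result of iteration $an$. No conditional assignment of part II affects this input before the end of stage $a$. We have $s_1=\bar s_1+\zeta\rho y_1$, and $y_1=X$ if $\zeta=1$. By induction $s_l=\bar s_l+O(\rho)$, and clipping has no effect. If $\bar s_l\in I_m$, then \eqref{eq:rough} and \eqref{eq:fine} give
\begin{align*}
s_{l+1}-\bar s_{l+1}&=\lambda_m(s_l-\bar s_l)+\rho^2\pi_m^l(\bar s_{l-1},\eta)+O(\rho^3),\\
y_{l+1}&=y_l+\rho\chi^l(\bar s_l)+O(\rho^2),
\end{align*}
where the perturbation terms are absent if $l$ is not a slot. They also vanish for $m=2$, so only $l=\ell-1$ and $l=\ell$ can contribute. If $\zeta=1$, then $i=2$ and only $l=\ell$ contributes. Solving the two recursions, we see that the terms $\zeta\Lambda\rho y_1$ cancel in the combination
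$$s_{an+1}-\bar s_{an+1}-\zeta\Lambda\rho y_{an+1}=\rho^2\theta+O(\rho^3),$$
where $\theta$ is the response \eqref{eq:response}. Thus operation (a) produces $s=\theta+O(\rho)$.

Up to errors $O(\rho)$, each of the blocks $aK+1,\ldots,r_*$ now applies $T^w$. By \eqref{eq:hold}, each later block just undoes the preceding operation (b). At the end of part II we therefore have
$$s=T^{w(r_*-aK)}(\theta)+O(\rho).$$
By \eqref{eq:code}, for small $\rho$ and large $C$ the sum \eqref{eq:decode} telescopes to $G_\alpha(t)$. The output is then $Z(x)+O(\rho)$.

If the input is not regular, then $t$ in \eqref{eq:decode} is within $2\xi+O(\rho)$ of $0$ or $1$, where all $G_m$ vanish. Since $|\Gamma(u,v)|\le|v|$, both the sum \eqref{eq:decode} and $Z_2(x)$ are at most $c\xi+O(\rho)$ in absolute value, with $c$ independent of $\xi$ and $\rho$. Taking first $\xi$ and then $\rho$ small, we make the output uniformly as close to $Z$ as we wish.

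The number of layers is bounded independently of $f,\xi,\rho$. Part I takes at most $2n+O(\ln N)$ layers, and part II takes $qn+O(K)$. Since $P=O(N^2/w)$ and $2^g=N^{o(1)}$, part III takes
$$O(\ln N+g2^g+\sqrt P\ln g)=o(N)$$
layers. The total is at most $(q+2)n+o(N)$, which does not exceed $N$ for large $N$. By \eqref{eq:zigzag} and \eqref{eq:param},
$$d_{\rm all}(M,N)\le\frac1{Pg}=\frac{(q+3)^2}{q(q-1)}\cdot\frac{2+o(1)}{(M^2-1)N^2\log_2M}.$$
Since $q$ is arbitrary, the theorem follows.\qed

\section{Proof of Theorem \ref{th:lower}}

We count activation patterns by means of polynomial sign patterns, as in \cite{GJ,BHLM}. In order to keep the constant small, we process many layers at once and use the fact that a fixed network realizes only a small part of the conceivable patterns.

We need the following form of Warren's bound \cite[Theorem 8.3]{AB}. If $Q_1,\ldots,Q_L$ are polynomials of degree at most $D\ge1$ in $V\le L$ real variables, then the vector of truth values of the inequalities $Q_i>0$ takes at most $2(2eLD/V)^V$ values. Adding dummy polynomials if $L<V$, we get for all $L,V\ge1$ the bound
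\begin{equation}\label{eq:warren}
(11LD)^V.
\end{equation}

\paragraph{Step 1: Patterns of a fixed network.}
Call a unit \emph{active} if the argument of its ReLU is positive. The \emph{pattern} of a group of layers is the set of its active units. The next lemma is a simple case of the dimension argument of \cite{STR,HG}.

\begin{lemma}\label{lem:patterns}
Any $r$ consecutive layers of width $M$ with fixed weights have at most $(r+1)R_M^r$ patterns as their input ranges over the whole space.
\end{lemma}
\begin{proof}
Let $d=\lfloor M/2\rfloor$. Divide the patterns into $r+1$ classes according to the first layer, if any, with at most $d$ active units. This layer has at most $R_M$ possible patterns, and each earlier layer has at most $2^M-R_M\le R_M$. Consider a later layer, and fix the patterns of all layers before it. The arguments of its units are then affine functions of at most $d$ variables. The usual bound for hyperplane arrangements leaves at most $\sum_{i\le d}\binom Mi=R_M$ patterns for this layer. (Zero arguments cause no difficulty: subtracting a small positive number from all these affine functions realizes each pattern with strict signs.)
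\end{proof}

\paragraph{Step 2: Counting zigzags.}
Fix $A>0$ and put $m=\lceil AN^2\rceil$. Suppose that $d_{\rm all}(M,N)<1/m$ for infinitely many $N$. It suffices to show that $A\le\frac12M^2\log_2R_M$.

There are $2^m$ different $\frac1m$-zigzags with $Z(0)=0$, and they all belong to $B$. For each of them choose a network $F$ with $\|F-Z\|_\infty<1/m$. Two such zigzags differ by at least $2/m$ at some node, and their values at the nodes are multiples of $1/m$. So the chosen networks are distinguished by the tests
\begin{equation}\label{eq:tests}
F(i/m)>j/m,\qquad1\le i\le m,\quad -m\le j\le m.
\end{equation}
By positive homogeneity of $\sigma$ we may assume that all biases of hidden units lie in $\{0,\pm1\}$. Once they are specified, the first $l$ layers have at most $M^2l$ free weights, and the whole network has at most $M^2N$.

Put $r=\lfloor(\log_2N)/(2M)\rfloor$ and divide the layers into blocks of $r$ layers; the last block may be shorter. Classify the chosen networks by their hidden biases and by the set of patterns that each block can produce on arbitrary inputs. One block has at most $2^{2^{Mr}}\le2^{\sqrt N}$ possible sets. Hence the number of classes is at most
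$$3^{MN}2^{N\sqrt N}=2^{o(N^2)}.$$

Fix a class. Join the blocks into $G=\lceil N/r^2\rceil$ consecutive groups of at most $r$ blocks. By Lemma \ref{lem:patterns}, the class provides for each group a list of at most $R=(r+1)^rR_M^{r^2}$ candidate patterns.

Suppose that the patterns of all $m$ inputs $i/m$ in the first $a-1$ groups are given. Take one input and one candidate for group $a$, and replace each ReLU by the identity or by zero as these patterns prescribe. The arguments of the units of group $a$ become polynomials of degree at most $N$ in at most $M^2r^2a$ free weights. By induction over layers, the candidate is the true pattern if and only if it agrees with the signs of these polynomials. There are at most $mRMr^2$ polynomials for all inputs and candidates together. By \eqref{eq:warren}, the patterns of all inputs can be continued through group $a$ in at most
$$(11\,mRMr^2N)^{M^2r^2a}$$
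ways. Since $r$ has order $\ln N$, the binary logarithm of the base is $(1+o(1))r^2\log_2R_M$. Thus the binary logarithm of the number of joint patterns in the whole network is at most
$$(1+o(1))\,M^2r^4\,\frac{G(G+1)}2\log_2R_M=\Big(\frac12+o(1)\Big)M^2N^2\log_2R_M.$$

For given joint patterns, the tests \eqref{eq:tests} are polynomial inequalities of degree at most $N+1$. By \eqref{eq:warren} they have $2^{O(N\ln N)}$ outcomes. Multiplying the three counts, we obtain
$$m\le\Big(\frac12+o(1)\Big)M^2N^2\log_2R_M,$$
as required.\qed

\section{Proof of Theorem \ref{th:bits}}

If $d_b(M,N)<1/m$, then the $2^m$ zigzags of the previous section require $2^m$ different networks with weights in one set $\mathcal A$. So $m\le b\nu_{M,N}$, and
$$d_b(M,N)\ge\frac1{b\nu_{M,N}+1}.$$

For the upper bound we again store the data in small perturbations. Decoding now takes only $o(N)$ layers, so it is enough to perturb identity layers. Choose an integer $w\to\infty$ with $w\le b$ and $wb=o(N)$, and put
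$$D=M(M+1)w,\qquad b'=b-\lceil\log_2D\rceil-1,\qquad g=Db'.$$
Then $b'\sim b$ and $g=o(N)$. The number $P\sim N/w$ of cells will be fixed below. Define $\epsilon=1/(Pg)$, the zigzag $Z$ and the functions $\psi_i$ as in Step 2 of Section \ref{sec:upper}. On each cell, $Z_2$ is the sum of the functions $\psi_i(\Delta_1(X))$ selected by the plus signs of a binary code from $\Omega_g$. Regular inputs and the small parameters $\xi,\rho$ have the same meaning as before. For given $N$ only finitely many zigzags occur, so $\xi$, $\rho$ and all large constants can be chosen independently of $f$.

\paragraph{Step 1: A storage block.}
Start with a layer whose output is
$$\mathbf u=(1,\ldots,1)+\rho\,(y,y,s,\ldots,s)\in\mathbb R^M.$$
Follow it by $w$ \emph{storage layers} of the form $\mathbf u\leftarrow\sigma(\mathbf u+\rho^2(E\mathbf u+\mathbf e))$, each with its own matrix $E$ and vector $\mathbf e$. For bounded $y,s$ and small $\rho$ all units are active. Each storage layer adds to $u_i$ the sum of the entries in row $i$ of $(E,\mathbf e)$, multiplied by $\rho^2$, with an error $O(\rho^3)$.

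The vector $\mathbf a=(1,-1,1,\ldots,1,3-M)$ has nonzero entries and is orthogonal to the initial $\mathbf u$. Number the $D$ entries of the $w$ pairs $(E,\mathbf e)$ by $d=1,\ldots,D$. If the $d$-th entry lies in row $i$, give it the value $2^{1-db'}m_d/a_i$, with an integer $0\le m_d<2^{b'}$. At the end of the block define the registers by
$$y=\frac{u_1-1}\rho,\qquad s=\frac{u_3-1}\rho,\qquad t=0,\qquad z=\frac{\langle\mathbf a,\mathbf u\rangle}{\rho^2}-1+2^{-g}.$$
Then $y$ and $s$ have changed by $O(\rho)$, and
$$z=2\sum_{d=1}^Dm_d2^{-db'}-1+2^{-g}+O(\rho).$$
By the choice of the digits $m_d$, the main term can be made any element of $\Omega_g$. All weights of the storage layers belong to a fixed set of at most $D2^{b'}\le2^{b-1}$ numbers.

\paragraph{Step 2: The network and its set of weights.}
Start with $y=X$ and $s=0$. For $m=0,\ldots,P-1$, apply a storage block containing the binary code of the cell $[m,m+1]$, and then perform
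$$t\leftarrow Cy,\qquad s\leftarrow s+\Gamma(t,z-s),\qquad y\leftarrow y-1.$$
The new $s$ lies between the old $s$ and $z$, so it stays bounded. The $m$-th gate is applied when $y=X-m+O(\rho)$. Hence a regular input ends with $s$ equal to the code of its own cell, up to $O(\rho)$.

Add $P$ to $y$, clip $y$ to $[0,P]$, and set $t\leftarrow\Delta_1(y)$ and $z\leftarrow0$. Obtain $z=Z(0)$ by $O(\ln N)$ instructions $z\leftarrow2z+e$ with $e\in\{0,\pm\epsilon\}$. For $i=1,\ldots,g$ perform
$$z\leftarrow z+\Gamma(Cs,\psi_i(t)),\qquad s\leftarrow U(s).$$
Finally, add the rest of \eqref{eq:Z1} by the instructions $(y,z)\leftarrow(y-1,\,z+\epsilon\kappa_m\sigma(y))$ for $m=0,\ldots,P-1$, and output $z$.

On regular inputs the output is $Z(x)+O(\rho)$. On other inputs it differs from $Z(x)$ by at most $c\xi+O(\rho)$, with $c$ independent of $\xi$ and $\rho$, because all $\psi_i$ vanish at $0$ and $1$. So we can make the approximation error at most $(1+1/N)\epsilon$.

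Outside the storage blocks, all instructions are taken from a list of size $O(g)$ that does not depend on $f$. Use one and the same shift $C$ in all units that carry registers through an instruction. The weights of a layer other than a storage layer are then determined by its own operation and the preceding one. They therefore belong to a fixed set of $O(g^2)=O(b^4)$ numbers. For large $N$ this is at most $2^{b-1}$, so all weights lie in one set $\mathcal A$ with $|\mathcal A|\le2^b$.

The depth is $P(w+O(1))+O(g+\ln N)$, which allows us to take $P=(1-o(1))N/w$. Then
$$\frac1\epsilon=Pg=(1-o(1))\,M(M+1)Nb,$$
and the upper bound matches the lower one.\qed

\end{document}
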